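\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\usepackage{cite}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{The 24-Cell, the 120-Cell, and the 600-Cell Are Not Rupert}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex body is Rupert if a congruent copy of it can be pushed through a straight hole in its interior. All five Platonic solids are Rupert, as are the regular simplex, cube, and cross-polytope of every higher dimension. We prove that the three remaining convex regular polytopes, the 24-cell, the 120-cell, and the 600-cell, are not. This decides Rupert's property for every convex regular polytope. Our method also classifies the convex hulls of the irreducible crystallographic root systems. In particular, the $E_6$, $E_7$, and $E_8$ root polytopes are not Rupert, and neither is the convex hull of the vectors $\pm e_i\pm e_j$, $i<j$, in any dimension $d\geq 4$. The proofs need no computer. They exclude all passages at once by following the simple roots that the direction of the hole selects.
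\end{abstract}

\section{Introduction.}
A cube can slide through a straight tunnel bored in a second cube of the same size. This has been known since the time of Prince Rupert and Wallis, and a convex body $P$ with such a passage is now called {\it Rupert}. The supremum $\mu_P$ of the factors by which the moving copy can be scaled is the Nieuwland constant of $P$. Thus $P$ is Rupert exactly when $\mu_P>1$. Section~\ref{sec:methods} gives formal definitions.

The subject has been guided by the most symmetric shapes. Scriba~\cite{scriba} found passages for the tetrahedron and octahedron. Jerrard, Wetzel, and Yuan~\cite{jwy} found them for the dodecahedron and icosahedron, and suggested that every convex polyhedron might have one. Passages for most Archimedean, Catalan, and Johnson solids followed~\cite{cyz,sy23,fredriksson}. Gosain and Grimmer~\cite{gg} optimized these to high precision. They found no passage for the ten solids then still open, and concluded that local optimization was unlikely to settle such cases. Proving that no passage exists requires control of every position of the two copies. Steininger and Yurkevich~\cite{sy25} achieved this for a specially designed polyhedron by checking about 18 million regions by computer. More recently, as reported in~\cite{xy}, Hervay gave Lean proofs of the Nieuwland constants of all Platonic, Archimedean, Catalan, and Johnson solids.

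For the higher-dimensional analogues of the Platonic solids, the known answers are all positive. The regular simplex is Rupert by Maehara and Tokushige~\cite{mt}, the cube by Huber, Shultz, and Wetzel~\cite{hsw}, and the cross-polytope by Tonpho and Wichiramala~\cite{tw}. Xiang and Yao~\cite{xy} determined the Nieuwland constants of the cube and cross-polytope in every dimension and showed that they are equal. By Schl\"afli's classification~\cite{coxeter}, only three further convex regular polytopes exist above dimension three. They are the 24-cell, the 120-cell, and the 600-cell, all in $\R^4$. The following question therefore comes down to these three shapes.

\begin{question}\label{q:regular}
Is every convex regular polytope of dimension at least three Rupert?
\end{question}

\subsection{Our Contributions.}
We show that the answer is no, and that none of the three exceptional polytopes is Rupert. This completes the classification of Rupert regular polytopes (Theorem~\ref{thm:regular}). Together with~\cite{xy}, it shows that in every dimension $d\geq4$, dual regular polytopes have equal Nieuwland constants (Corollary~\ref{cor:dual}).

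The same method decides Rupert's property for the convex hull of every irreducible crystallographic root system of rank at least two (Theorem~\ref{thm:roots}). For example, consider
$$\conv\{\pm e_i\pm e_j\mid 1\leq i<j\leq d\}.$$
For $d=3$ this is the cuboctahedron, for which~\cite{gg} reports a passage with $\mu>1.0146$. For $d=4$ it is the 24-cell. We prove that it has $\mu=1$ for every $d\geq 4$.

Our proofs never subdivide the space of positions. The direction of the hole selects a system of simple roots, which lie close to the plane of projection. A passage would force the other copy to have nearby roots lying closer still. Since only finitely many angles occur between roots, rough estimates give exact information about these nearby roots, and linear algebra then rules them out. Section~\ref{sec:methods} develops these tools and Section~\ref{sec:results} applies them.

\section{Preliminaries and Methodology.}\label{sec:methods}
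All polytopes below are convex and have nonempty interior in $\R^d$, with $d\geq2$. For a unit vector $u$, let $\pi$ be the orthogonal projection onto $u^\perp$. We call $\pi(P)$ the {\it shadow} of $P$ and $\ip{p}{u}$ the {\it height} of a point $p$. Interiors of shadows are taken in $u^\perp$. The Nieuwland constant is
$$\mu_P=\sup\{\mu\mid \mu\,\pi(UP)+z\subseteq\pi(P)\text{ for some unit vector }u,\ U\in O(d),\ z\in u^\perp\}\geq1 .$$
Restricting $U$ to rotations gives the same value, since reflecting in $u^\perp$ does not change a shadow. So $P$ is Rupert exactly when $\pi(UP)+z\subset\inte\pi(P)$ for some $u,U,z$.

If $P=-P$, this inclusion also holds with $-z$ in place of $z$, and hence with $z=0$ by convexity (as in~\cite[Proposition 2]{sy23}). It is convenient to keep the moving copy in standard position. Thus a polytope $P=-P$ is Rupert if and only if
\begin{equation}\label{eq:passage}
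\pi(P)\subset\inte\pi(P')
\end{equation}
for some unit vector $u$ and some image $P'$ of $P$ under an orthogonal map.

\paragraph{Locating Vertices from Shadows.}
Suppose that all vertices of $P$, and so of $P'$, are unit vectors and that all edges have the same length $\ell$. For a vertex $\beta$ of either polytope, let $N(\beta)$ be the set of unit vectors $\gamma$ such that $\beta-\ell\gamma$ is an adjacent vertex of that polytope. Each $\gamma\in N(\beta)$ satisfies
$$\ip{\beta}{\gamma}=\ell/2,\qquad \|\beta-s\gamma\|^2=1-s(\ell-s).$$
Note that $s(\ell-s)$ is strictly increasing on $[0,\ell/2]$. Our first lemma says that an interior point of large norm must be close to a vertex.

\begin{lemma}\label{lem:near}
Let $0\leq s\leq\ell/2$, and let $p\in\inte P'$ satisfy $\|p\|^2\geq1-s(\ell-s)$. Then $p=\beta-tw$ for some vertex $\beta$ of $P'$, some $w\in\conv N(\beta)$, and some $0<t<s$. In particular, $\|p-\beta\|<s$.
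\end{lemma}
\begin{proof}
Choose a vertex $\beta$ maximizing $\ip{p}{\beta}$. The edges at $\beta$ generate the tangent cone of $P'$ there, so $p=\beta-tw$ with $t>0$ and $w\in\conv N(\beta)$. We have $\|w\|<1$, since otherwise $p$ would lie on the line through an edge and would not be interior.

The choice of $\beta$ gives $\ip{p}{\gamma}\geq0$ for all $\gamma\in N(\beta)$. Hence
$$1-\ell^2/4\leq\|p\|^2=\ip{p}{\beta}-t\ip{p}{w}\leq\ip{p}{\beta}=1-t\ell/2,$$
so $t\leq\ell/2$. Moreover,
$$1-s(\ell-s)\leq\|p\|^2=1-t\ell+t^2\|w\|^2<1-t(\ell-t),$$
so $t<s$.
\end{proof}

For $0\leq x\leq\ell/2$, define $\sigma(x)$ as the solution $\sigma\in[0,\ell/2]$ of
\begin{equation}\label{eq:sigma}
\sigma(\ell-\sigma)=x^2 .
\end{equation}
This function is increasing, and $\sigma(x)\leq2x^2/\ell$.

\begin{lemma}\label{lem:partner}
Assume~\eqref{eq:passage}, and let $\alpha$ be a vertex of $P$ of height $x\in[0,\ell/2]$. Then $P'$ has a vertex $\beta$ with
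$$\|\pi\beta-\pi\alpha\|<\sigma(x)\qquad\text{and}\qquad|\ip{\beta}{u}|<x .$$
\end{lemma}
\begin{proof}
Since $\inte\pi(P')=\pi(\inte P')$, some $p\in\inte P'$ has $\pi p=\pi\alpha$. Put $h=|\ip{p}{u}|$. Then $1>\|p\|^2=1-(x^2-h^2)$, so $h<x$. Both $s=\sigma(x)$ and $s=x-h$ satisfy $s(\ell-s)\geq x^2-h^2$, the second because $\ell\geq2x$. Applying Lemma~\ref{lem:near} with the smaller of the two gives a vertex $\beta$ with $\|\beta-p\|<\min\{\sigma(x),x-h\}$. Both claims follow.
\end{proof}

We call such a vertex $\beta$ a {\it partner} of $\alpha$. For vertices $\alpha_1,\dots,\alpha_d$ of $P$ and $\beta_1,\dots,\beta_d$ of $P'$, we will always write
$$x_i=\ip{\alpha_i}{u},\qquad y_i=\ip{\beta_i}{u},\qquad G_{ij}=\ip{\alpha_i}{\alpha_j},\qquad G'_{ij}=\ip{\beta_i}{\beta_j},$$
and $\sigma_i=\sigma(x_i)$ when this is defined. Separating shadows from heights gives
$$G'_{ij}-G_{ij}=\ip{\pi\beta_i-\pi\alpha_i}{\pi\beta_j}+\ip{\pi\alpha_i}{\pi\beta_j-\pi\alpha_j}+y_iy_j-x_ix_j .$$
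So if $\beta_i$ and $\beta_j$ are partners of $\alpha_i$ and $\alpha_j$, then
\begin{equation}\label{eq:gram}
-(\sigma_i+\sigma_j+2x_ix_j)<G'_{ij}-G_{ij}<\sigma_i+\sigma_j .
\end{equation}

\paragraph{Simple Roots as Obstructions.}
We use standard facts on root systems from~\cite{humphreys,bourbaki}. Let $\Phi$ be a root system of type $H_4$, $D_d$ with $d\geq4$, $E_6$, $E_7$, or $E_8$, scaled so that its roots are unit vectors. Its {\it root polytope} is $P=\conv\Phi$. The reflections $v\mapsto v-2\ip{v}{\gamma}\gamma$ with $\gamma\in\Phi$ generate a group that permutes $\Phi$ transitively.

For every $u$, there is a simple system $\alpha_1,\dots,\alpha_d\in\Phi$ whose heights $x_i$ are all nonnegative. We always choose the $\alpha_i$ in this way. They form a basis, their reflections generate the whole group, and $G_{ij}\leq0$ for $i\neq j$. The {\it highest root} $\theta$ is the only root with $\ip{\theta}{\alpha_i}\geq0$ for all $i$.

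Below, inequalities and absolute values of matrices are taken entrywise.

\begin{lemma}\label{lem:compare}
Let $\alpha_1,\dots,\alpha_d$ be a basis of unit vectors with $G_{ij}\leq0$ for $i\neq j$. Then $G^{-1}\geq I$. If unit vectors $\beta_1,\dots,\beta_d$ satisfy $|G'|\leq|G|$, then they form a basis, $|(G')^{-1}|\leq G^{-1}$, and the inequalities $|y_i|<x_i$ cannot hold for all $i$.
\end{lemma}
\begin{proof}
Write $G=I-B$ with $B\geq0$. Since $G$ is positive definite, the largest eigenvalue of $B$ is less than one. By the Perron--Frobenius theorem this eigenvalue is the spectral radius, so $G^{-1}=\sum_{k\geq0}B^k\geq I$. Write $G'=I-B'$. Then $|B'|\leq B$, so $\sum_{k\geq0}(B')^k$ converges to an inverse of $G'$ with $|(G')^{-1}|\leq G^{-1}$. If $|y_i|<x_i$ for all $i$, we obtain the contradiction
\[\|u\|^2=y^T(G')^{-1}y\leq|y|^TG^{-1}|y|<x^TG^{-1}x=\|u\|^2.\qedhere\]
\end{proof}

The idea that a few well-chosen vertices cannot all move toward the plane of projection is due to Steininger and Yurkevich. Their local theorem~\cite{sy25} uses three such vertices to exclude a small neighborhood of a position where the two shadows nearly agree. Simple roots and the lemmas above let us use this idea for arbitrary positions.

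\section{Polytopes Without Passages.}\label{sec:results}
Our main result is the following classification, summarized in Table~\ref{tab:regular}.

\begin{theorem}\label{thm:regular}
A convex regular polytope of dimension at least three is Rupert if and only if it is not the 24-cell, the 120-cell, or the 600-cell.
\end{theorem}

The positive cases are the earlier results cited in the table. It remains to prove the three negative cases, which we do in the next three subsections.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Regular Polytope & Dimension & Nieuwland Constant & Source\\
\hline
Platonic solids & $3$ & $>1$ & \cite{scriba,jwy}\\
Simplex & $d\geq4$ & $>1$ & \cite{mt}\\
Cube & $d\geq4$ & $>1$ & \cite{hsw,xy}\\
Cross-polytope & $d\geq4$ & $>1$ & \cite{tw,xy}\\
600-cell & $4$ & $\mathbf{1}$ & Theorem~\ref{thm:600}\\
120-cell & $4$ & $\mathbf{1}$ & Theorem~\ref{thm:120}\\
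24-cell & $4$ & $\mathbf{1}$ & Theorem~\ref{thm:DE}\\
\hline
\end{tabular}
\caption{Rupert's property for the convex regular polytopes. Values in bold are proved here.}
\label{tab:regular}
\end{table}

\subsection{The 600-Cell.}\label{sec:600}
Let $\varphi=(1+\sqrt5)/2$. The 600-cell $P$ is the root polytope of type $H_4$. Its edge length is $\ell=1/\varphi=\varphi-1$. The absolute value of the inner product of two roots is one of
$$0,\qquad \ell/2,\qquad 1/2,\qquad \varphi/2,\qquad 1 .$$
We number the simple roots so that
\begin{equation}\label{eq:H4}
2G=\begin{pmatrix}2&-1&0&0\\-1&2&-1&0\\0&-1&2&-\varphi\\0&0&-\varphi&2\end{pmatrix}.
\end{equation}
The highest root is orthogonal to $\alpha_2,\alpha_3,\alpha_4$, has $\ip{\theta}{\alpha_1}=\ell/2$, and equals
\begin{equation}\label{eq:theta}
\theta=\sum_i n_i\alpha_i,\qquad(n_1,n_2,n_3,n_4)=(2\varphi,\ 3\varphi+1,\ 4\varphi+2,\ 3\varphi+2).
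\end{equation}
Since $\varphi/2=1/2+\ell/2$, the list of inner products gives a rounding rule for any four vertices $\beta_i$ of $P'$:
\begin{equation}\label{eq:round}
\text{if }\ |G'_{ij}|<|G_{ij}|+\ell/2\ \text{ for all }i<j\ \text{ and }\ |G'_{34}|<1,\ \text{ then }\ |G'|\leq|G| .
\end{equation}

\begin{theorem}\label{thm:600}
The 600-cell is not Rupert.
\end{theorem}
\begin{proof}
Assume~\eqref{eq:passage}. From $\sum n_ix_i=\ip{\theta}{u}\leq1$, we get
$$x_1+x_2+x_3+x_4\leq\ell/2\qquad\text{and}\qquad x_3+x_4\leq1/6 .$$
By Lemma~\ref{lem:partner}, each $\alpha_i$ has a partner $\beta_i$. For $i<j$, inequality~\eqref{eq:gram} gives
$$|G'_{ij}-G_{ij}|<\frac2\ell(x_i^2+x_j^2)+2x_ix_j\leq\frac2\ell(x_i+x_j)^2\leq\frac\ell2 .$$
The same estimate gives $|G'_{34}|<\varphi/2+2\varphi/36<1$. Hence $|G'|\leq|G|$ by~\eqref{eq:round}. Partners satisfy $|y_i|<x_i$, which contradicts Lemma~\ref{lem:compare}.
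\end{proof}

\subsection{The 120-Cell.}
We keep the notation of Section~\ref{sec:600}. The 120-cell is the polar $P^\circ$, and its shadows are polar to the central sections of $P$. So instead of projecting each simple root onto $u^\perp$, we will slide it along an edge of $P$ until it reaches $u^\perp$.

We first identify the edges to use. The twelve neighbors of a root $\alpha$ are its reflections $\alpha-\ell\gamma$ in the twelve roots $\gamma$ with $\ip{\gamma}{\alpha}=\ell/2$. Hence
$$N(\alpha)=\{\gamma\in\Phi\mid\ip{\gamma}{\alpha}=\ell/2\}.$$
Table~\ref{tab:chain} lists six roots, each obtained from the previous one by reflecting in a simple root. Its entries follow from~\eqref{eq:H4}. Set
$$(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(\theta_1,\theta_2,\theta_3,\theta_6),\qquad\gamma_i=\sum_j\Gamma_{ij}\alpha_j .$$
Thus $\gamma_i$ is the first root in the table that belongs to $N(\alpha_i)$.

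\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Root $\gamma$ & $2\ip{\gamma}{\alpha_1}$ & $2\ip{\gamma}{\alpha_2}$ & $2\ip{\gamma}{\alpha_3}$ & $2\ip{\gamma}{\alpha_4}$\\
\hline
$\theta_1=\theta$ & $\ell$ & $0$ & $0$ & $0$\\
$\theta_2=\theta_1-\ell\alpha_1$ & $-\ell$ & $\ell$ & $0$ & $0$\\
$\theta_3=\theta_2-\ell\alpha_2$ & $0$ & $-\ell$ & $\ell$ & $0$\\
$\theta_4=\theta_3-\ell\alpha_3$ & $0$ & $0$ & $-\ell$ & $1$\\
$\theta_5=\theta_4-\alpha_4$ & $0$ & $0$ & $1$ & $-1$\\
$\theta_6=\theta_5-\alpha_3$ & $0$ & $1$ & $-1$ & $\ell$\\
\hline
\end{tabular}
\caption{The six highest roots of $H_4$ and their inner products with the simple roots.}
\label{tab:chain}
\end{table}

\begin{lemma}\label{lem:steep}
For all $i,j$, we have $\Gamma_{ij}\geq(\varphi/2)n_j$ and $\ip{\gamma_i}{\gamma_j}\geq0$. Moreover, every $\gamma=\sum_jc_j\alpha_j\in N(\alpha_i)$ satisfies $|c_j|\leq\Gamma_{ij}$ for all $j$.
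\end{lemma}
\begin{proof}
Write $v\preceq v'$ if $v'-v$ is a nonnegative combination of simple roots. Each $\gamma_i$ satisfies $\theta_6\preceq\gamma_i$. The coefficient vectors of $\theta_6$ and $(\varphi/2)\theta$ are
$$(\varphi+1,\ 2\varphi+2,\ 3\varphi+2,\ 3\varphi+1)\qquad\text{and}\qquad\left(\varphi+1,\ 2\varphi+\tfrac32,\ 3\varphi+2,\ \tfrac52\varphi+\tfrac32\right),$$
which proves the bound on $\Gamma_{ij}$. It follows that $\ip{\gamma_i}{\theta}=\Gamma_{i1}\ell/2\geq\varphi/2$. So every $\gamma_i$ is within $36^\circ$ of $\theta$, and $\ip{\gamma_i}{\gamma_j}\geq0$.

Any root other than $\theta$ has negative inner product with some simple root, and reflecting in that simple root raises it in the order $\preceq$. Hence every root is reached from $\theta$ by a descending chain of such reflections. Each of the first five rows of Table~\ref{tab:chain} has only one positive entry, so the first five steps of any such chain are forced. Every root outside the table is therefore $\preceq\theta_6$. Thus $\gamma\preceq\gamma_i$ for all $\gamma\in N(\alpha_i)$. Finally, the reflection of $-\gamma$ in $\alpha_i$ is $\ell\alpha_i-\gamma$, which also lies in $N(\alpha_i)$. Hence $-\gamma\preceq\ell\alpha_i-\gamma\preceq\gamma_i$.
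\end{proof}

\begin{theorem}\label{thm:120}
The 120-cell is not Rupert.
\end{theorem}
\begin{proof}
Suppose it is. Then $\pi((P')^\circ)\subset\inte\pi(P^\circ)$ for some $u$ and some orthogonal image $P'$ of the 600-cell $P$. Taking polars within $u^\perp$ gives
\begin{equation}\label{eq:section}
P\cap u^\perp\subset\inte P' .
\end{equation}

{\it Step 1: Four points of the section.} Since $x\geq0$ is nonzero, the heights of $\theta$ and of each $\gamma_i$ are positive. Define
$$s_i=\frac{x_i}{\ip{\gamma_i}{u}}\geq0,\qquad p_i=\alpha_i-s_i\gamma_i\in u^\perp .$$
We have $x_1=s_1\ip{\theta}{u}$, and Lemma~\ref{lem:steep} gives $x_j\geq(\varphi/2)s_j\ip{\theta}{u}$. Substitute these into $\sum n_jx_j=\ip{\theta}{u}$ and divide by $2\varphi\ip{\theta}{u}$. This yields $s_1+\frac14\sum_{j\geq2}n_js_j\leq\ell/2$, and so
\begin{equation}\label{eq:budget}
s_1+1.4\,s_2+2\,s_3+1.7\,s_4\leq\ell/2 .
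\end{equation}
In particular, $s_i\leq\ell/2$. So $p_i$ lies on an edge of $P$, and $\|p_i\|^2=1-s_i(\ell-s_i)$. By~\eqref{eq:section} and Lemma~\ref{lem:near}, there are vertices $\beta_i$ of $P'$ with
\begin{equation}\label{eq:beta}
\beta_i=p_i+t_iw_i,\qquad0<t_i<s_i,\qquad w_i\in\conv N(\beta_i).
\end{equation}
Consequently $x_i>0$, $y_i=t_i\ip{w_i}{u}$, and $|y_i|<s_i$.

{\it Step 2: $|G'|\leq|G|$.} Let $i<j$. By~\eqref{eq:beta}, $|G'_{ij}|<|\ip{p_i}{p_j}|+s_i+s_j$. Table~\ref{tab:chain} shows that $\ip{\gamma_i}{\alpha_j}=0$, so
$$\ip{p_i}{p_j}=G_{ij}-s_j\big(\ip{\alpha_i}{\gamma_j}-s_i\ip{\gamma_i}{\gamma_j}\big),\qquad\text{where }\ 0\leq s_i\ip{\gamma_i}{\gamma_j}\leq\tfrac12 .$$
If $j=i+1$, then $\ip{\alpha_i}{\gamma_j}\in[-\frac12,0]$ and $G_{ij}\leq-\frac12$. Thus $G_{ij}\leq\ip{p_i}{p_j}\leq G_{ij}+s_j\leq0$, and~\eqref{eq:budget} gives
$$|G'_{ij}|<|G_{ij}|+s_i+s_j\leq|G_{ij}|+\frac\ell2,\qquad|G'_{34}|<\frac\varphi2+\frac{\ell}{3.4}<0.991 .$$
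If $j\geq i+2$, then $G_{ij}=0$ and $\ip{\alpha_i}{\gamma_j}\in\{0,\frac12\}$, so $|\ip{p_i}{p_j}|\leq s_j/2$. Since $j\in\{3,4\}$, inequality~\eqref{eq:budget} gives $|G'_{ij}|<s_i+1.5\,s_j\leq\ell/2$. Now~\eqref{eq:round} proves the claim.

{\it Step 3: $|G'|=|G|$.} By Step 2, $G'$ is tridiagonal. With $(a,b,c)=2(|G'_{12}|,|G'_{23}|,|G'_{34}|)$,
$$\det(2G')=16-4(a^2+b^2+c^2)+a^2c^2 .$$
This expression is nonincreasing in each of $a,b,c\in[0,2]$. Suppose $|G'|\neq|G|$. Then $(a,b,c)$ is bounded above by one of $(\ell,1,\varphi)$, $(1,\ell,\varphi)$, and $(1,1,1)$, where the expression equals $1$, $\varphi^2$, and $5$. So $\det(2G')\geq1$. The principal $3\times3$ minors of $2G'$ are at most $8$ by Hadamard's inequality. Hence every diagonal entry of $(G')^{-1}$ is at most $16$.

These diagonal entries are the squared lengths of the basis $\beta_i^*$ dual to the $\beta_i$, so $\|\beta_i^*\|\leq4$. Also, the first vector of the basis dual to the $\alpha_i$ is $2\varphi\theta$, so Lemma~\ref{lem:compare} gives $\|\beta_1^*\|\leq2\varphi$. Using $u=\sum y_i\beta_i^*$ and $4<2\varphi\cdot1.4$, we obtain from~\eqref{eq:budget} the contradiction
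$$1=\|u\|<2\varphi s_1+4(s_2+s_3+s_4)\leq2\varphi\cdot\ell/2=1 .$$

{\it Step 4: A final contradiction.} Since $G'$ is tridiagonal and $|G'|=|G|$, we can successively choose signs $\varepsilon_i$ so that the vectors $\varepsilon_i\beta_i$ have Gram matrix $G$. Let $A$ be the orthogonal map with $A\alpha_i=\varepsilon_i\beta_i$. Every root of $\Phi$ arises from a simple root by reflections in the $\alpha_i$, and reflections in the $\beta_i$ preserve $P'$. So $A$ maps the vertices of $P$ into, and hence onto, those of $P'$. In particular, $N(\beta_i)=\varepsilon_iA\,N(\alpha_i)$.

By Lemma~\ref{lem:steep}, we conclude that $|\ip{w_i}{u}|\leq\sum_j\Gamma_{ij}|y_j|$. As in the Collatz--Wielandt argument for positive matrices, choose $i$ maximizing $|y_i|/x_i$ and call the maximum $\lambda$. It is positive because the $\beta_i$ form a basis. Then
$$|y_i|\leq t_i\sum_j\Gamma_{ij}|y_j|\leq\lambda t_i\ip{\gamma_i}{u}<\lambda s_i\ip{\gamma_i}{u}=\lambda x_i=|y_i|,$$
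which is impossible.
\end{proof}

\subsection{The 24-Cell and Root Polytopes of Types $D$ and $E$.}
The 24-cell is the root polytope of type $D_4$. We treat it together with all other root systems $\Phi$ of types $D$ and $E$. They share three standard properties~\cite{bourbaki}.
\begin{itemize}
\item Inner products of unit roots lie in $\{0,\pm\frac12,\pm1\}$.
\item The Dynkin diagram, which joins $i$ and $j$ when $G_{ij}=-\frac12$, is a tree.
\item The highest root $\theta=\sum n_i\alpha_i$ has all $n_i\geq1$. It is orthogonal to every simple root but one, say $\alpha_k$, and $n_k=2$.
\end{itemize}
The normal cone of each vertex of $P=\conv\Phi$ is a union of chambers of the reflection group. So adjacent vertices are exchanged by the reflection in some root, and their distance is $1$ or $2$. Antipodal vertices are not adjacent, so all edges have length $\ell=1$.

The new difficulty is that one simple root can be too high for Lemma~\ref{lem:partner}. The following bound controls the others.

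\begin{lemma}\label{lem:heights}
For every set $J$ of indices, $\big(\sum_{i\in J}x_i\big)^2+\sum_{i\in J}x_i^2\leq1$.
\end{lemma}
\begin{proof}
Since $x\geq0$, it suffices to take all indices. Write $u=\ip{\theta}{u}\theta+v$. The roots $\alpha_i$ with $i\neq k$ form a basis of $\theta^\perp$ and satisfy $\ip{\alpha_i}{v}=x_i$. The first claim of Lemma~\ref{lem:compare}, applied in $\theta^\perp$, gives $\|v\|^2\geq\sum_{i\neq k}x_i^2$. Also,
$$\ip{\theta}{u}^2\geq\Big(x_k+\sum_ix_i\Big)^2\geq x_k^2+\Big(\sum_ix_i\Big)^2 .$$
Adding the two bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:DE}
The root polytopes of types $D_d$ for $d\geq4$, $E_6$, $E_7$, and $E_8$ are not Rupert. In particular, the 24-cell is not Rupert.
\end{theorem}
\begin{proof}
Assume~\eqref{eq:passage}, and let $\alpha_m$ be a simple root of greatest height.

{\it Step 1: The other simple roots.} Let $i,j,m$ be distinct, with $x_i\geq x_j$. Lemma~\ref{lem:heights} and $x_m\geq x_i$ give
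$$1\geq(2x_i+x_j)^2+2x_i^2+x_j^2\geq4(x_i^2+x_ix_j+x_j^2).$$
So every $\alpha_i$ with $i\neq m$ has height at most $\frac12$ and has a partner $\beta_i$. Since $\sigma_i\leq2x_i^2$, the same inequality gives $\sigma_i+\sigma_j+2x_ix_j\leq\frac12$. Inner products of roots are multiples of $\frac12$, so~\eqref{eq:gram} forces
\begin{equation}\label{eq:rigid}
G'_{ij}=G_{ij}\qquad\text{for all }i,j\neq m .
\end{equation}

We record one more consequence of Lemma~\ref{lem:heights}. Let $j\neq m$, $s\in[\frac18,\frac38]$, and $t=\frac12-s$. Then
\begin{equation}\label{eq:tradeoff}
x_m^2\geq s(1-s)\qquad\text{implies}\qquad\sigma_j<t .
\end{equation}
Otherwise $x_j^2\geq t(1-t)$, and since $st\geq\frac3{64}$,
$$\frac12\geq x_m^2+x_j^2+x_mx_j\geq\frac14+2st+\sqrt{st\Big(\frac12+st\Big)}\geq\frac{22+\sqrt{105}}{64}>\frac12 .$$

{\it Step 2: The highest simple root.} We find a vertex $\beta_m$ of $P'$ with
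\begin{equation}\label{eq:last}
|y_m|<x_m\qquad\text{and}\qquad G'_{mj}\leq G_{mj}\quad\text{for all }j\neq m .
\end{equation}

{\it Case A: $x_m^2\leq\frac{15}{64}$.} Here $\sigma_m\leq\frac38$, and we let $\beta_m$ be a partner of $\alpha_m$. For $j\neq m$, we have $\sigma_m+\sigma_j\leq\frac12$. This follows from $\sigma_j\leq\sigma_m$ when $\sigma_m\leq\frac14$, and from~\eqref{eq:tradeoff} with $s=\sigma_m$ otherwise. The upper bound in~\eqref{eq:gram} now gives $G'_{mj}<G_{mj}+\frac12$, which proves~\eqref{eq:last}.

{\it Case B: $x_m^2>\frac{15}{64}$.} Put $q=\pi\alpha_m$. Then $\|q\|<\frac78$, and $q\neq0$ since $x_m^2\leq\frac12$. For $j\neq m$, applying~\eqref{eq:tradeoff} with $s=\frac38$ gives $\sigma_j<\frac18$. Hence, by~\eqref{eq:sigma},
\begin{equation}\label{eq:error}
|\ip{\beta_j-\alpha_j}{q}|<\sigma_j\|q\|\leq\sigma_j(1-\sigma_j)=x_j^2 .
\end{equation}
Since $\ip{\alpha_j}{q}=G_{mj}-x_mx_j$ and $x_j\leq x_m$, it follows that
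\begin{equation}\label{eq:negative}
\ip{\beta_j}{q}<G_{mj}\leq0 .
\end{equation}
Let $\beta_m$ be a vertex of $P'$ maximizing $\ip{\cdot}{q}$. As $q\in\inte\pi(P')$,
\begin{equation}\label{eq:beyond}
\ip{\beta_m}{q}>\|q\|^2=\ip{\alpha_m}{q}.
\end{equation}
Thus $\|\pi\beta_m\|>\|q\|$, which means $|y_m|<x_m$. The reflection $\beta_m-2G'_{mj}\beta_j$ is also a vertex of $P'$, so maximality gives $G'_{mj}\ip{\beta_j}{q}\geq0$. By~\eqref{eq:negative}, $G'_{mj}\leq0$. This proves~\eqref{eq:last} when $G_{mj}=0$.

Now let $G_{mj}=-\frac12$. Write $x_m=\sin\psi$ and $\|q\|=\cos\psi$ with $0<\psi<90^\circ$. By~\eqref{eq:beyond}, the angle between $\beta_m$ and $q$ is less than $\psi$. By~\eqref{eq:negative}, the angle between $-\beta_j$ and $q$ has cosine greater than $1/(2\cos\psi)\geq\sin\psi$, so it is less than $90^\circ-\psi$. Hence $\beta_m$ and $-\beta_j$ make an acute angle. So $G'_{mj}\leq-\frac12$, and~\eqref{eq:last} holds.

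{\it Step 3: A linear relation.} We now have $|y_i|<x_i$ for all $i$, so $G'\neq G$ by Lemma~\ref{lem:compare}. By~\eqref{eq:rigid} and~\eqref{eq:last}, we have $G'\leq G$, and $G'_{mj}\leq G_{mj}-\frac12$ for some $j\neq m$. Let $J$ be the set of nodes on the path from $m$ to $j$ in the Dynkin diagram, and put $\gamma=\sum_{i\in J}\alpha_i$. Then $\|\gamma\|=1$ and $\ip{\gamma}{\alpha_m}=\frac12$. Comparing Gram matrices gives $\|\sum_{i\in J}\beta_i\|^2\leq\|\gamma\|^2-1=0$. Therefore
\begin{equation}\label{eq:relation}
\gamma=\sum_{i\in J}(\alpha_i-\beta_i).
\end{equation}

{\it Step 4: The relation is impossible.} Let $S=\sum_{i\in J}x_i=\ip{\gamma}{u}$ and $T=\sum_{i\in J}x_i^2>0$. Lemma~\ref{lem:heights} and $(S-x_m)^2\geq T-x_m^2$ give
\begin{equation}\label{eq:ST}
1\geq S^2+T\geq2x_mS+2(T-x_m^2).
\end{equation}

In Case A, we have $\sigma_i=x_i^2/(1-\sigma_i)\leq\frac85x_i^2$ for all $i$. Projecting~\eqref{eq:relation} gives
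$$\sqrt T\leq\sqrt{1-S^2}=\|\pi\gamma\|<\sum_{i\in J}\sigma_i\leq\tfrac85T,$$
so $T>\frac{25}{64}$. However, $x_mS\geq T$, so~\eqref{eq:ST} gives $T\leq\frac14+\frac12x_m^2\leq\frac{47}{128}<\frac{25}{64}$.

In Case B, take the inner product of~\eqref{eq:relation} with $q$. By~\eqref{eq:error} and~\eqref{eq:beyond},
$$\tfrac12-x_mS=\ip{\gamma}{q}<T-x_m^2,$$
which contradicts~\eqref{eq:ST}.
\end{proof}

This completes the proof of Theorem~\ref{thm:regular}.

\subsection{Consequences for Duality and for Root Polytopes.}
Steininger and Yurkevich conjectured that dual Platonic solids have the same Nieuwland constant, and the computations in~\cite[Section 3.1]{gg} supported this to twelve digits. The analogous statement holds in all higher dimensions.

\begin{corollary}\label{cor:dual}
Every convex regular polytope of dimension $d\geq4$ has the same Nieuwland constant as its dual.
\end{corollary}
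\begin{proof}
The simplex and the 24-cell are self-dual. The $d$-dimensional cube and cross-polytope have equal constants by~\cite[Theorem A]{xy}. The 600-cell and the 120-cell both have constant one by Theorems~\ref{thm:600} and~\ref{thm:120}.
\end{proof}

Finally, we decide which crystallographic root polytopes are Rupert. Here the roots have their usual relative lengths, and $B_2$ is counted as $C_2$.

\begin{theorem}\label{thm:roots}
The convex hull of an irreducible reduced crystallographic root system of rank $d\geq2$ is Rupert if and only if its type is $A_d$, $C_d$, $B_3$, or $G_2$.
\end{theorem}
\begin{proof}
Short roots lie in the convex hull of the long roots. Up to similarity, $B_d$ with $d\geq4$ therefore has the same polytope as $D_d$, and $F_4$ has the same polytope as $D_4$. So Theorem~\ref{thm:DE} covers all negative cases. Likewise, $B_3$ and $G_2$ have the same polytopes as $A_3$ and $A_2$. Type $C_d$ gives the cross-polytope, which is Rupert~\cite{tw,xy}.

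It remains to treat type $A_d$. Let $K_d=\conv\{e_i-e_j\mid1\leq i,j\leq d+1\}$, with linear span $V_d$. For $d\geq2$, write $V_d=V_{d-1}\oplus\R f$ with $f$ a unit vector orthogonal to $V_{d-1}$. The vertices of $K_d$ outside $K_{d-1}$ are $\pm(e_i-e_{d+1})$. Each has the form $w+hf$ with
$$w=\pm\frac1d\sum_{j=1}^d(e_i-e_j)\in\frac{d-1}{d}K_{d-1}.$$
So $w$ lies in the relative interior of $K_{d-1}$, which is contained in $\inte K_d$. In particular, the shadow of $K_d$ along $f$ is $K_{d-1}$.

We claim that for each $d\geq1$ there are linear isometric embeddings $L:V_d\to V_d\oplus\R$, arbitrarily close to the inclusion, with $\rho L(K_d)\subset\inte K_d$. Here $\rho$ discards the last summand. For $d=1$, tilt the segment slightly. For $d\geq2$, take such an $L$ for $d-1$, and let $\nu$ be a unit normal to its image in $V_{d-1}\oplus\R$. Note that $\rho\nu\to0$ as $L$ tends to the inclusion. Fix a small $\psi>0$ and extend $L$ isometrically by $Lf=f\cos\psi+\nu\sin\psi$. Then $\rho L$ maps $K_{d-1}$ into its relative interior. As the original $L$ tends to the inclusion, the image of each other vertex $w+hf$ tends to
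$$\cos\psi\,(w+hf)+(1-\cos\psi)\,w\in\inte K_d .$$
This proves the claim by induction.

To obtain a passage for $K_d$, take $L$ for $d-1$ and identify the extra summand $\R$ with $\R f$, so that $\rho$ is the projection along $f$. Extend $L$ to an orthogonal map $U$ of $V_d$ by $Uf=\nu$. Then $\rho U$ maps $K_{d-1}$ into its relative interior. When $L$ is close enough to the inclusion, it also maps each vertex $w+hf$ there, since $\rho U(w+hf)\to w$. Hence $\rho(UK_d)$ lies in the interior of the shadow $\rho(K_d)=K_{d-1}$.
\end{proof}

Cellini and Marietti~\cite{cm} showed that the polar of such a root polytope is a zonotope for exactly the types $A_d$, $C_d$, $B_3$, and $G_2$. So within this family, a polytope is Rupert if and only if its polar is a zonotope. We know no direct explanation for this agreement.

\section{Conclusion.}
Rupert's property holds for all convex regular polytopes of dimension at least three except for the three exceptional ones in dimension four. It also fails for the root polytopes of types $D$ and $E$, which include a vertex-transitive example with $2d(d-1)$ vertices in every dimension $d\geq4$. In each case, $d$ points selected by the direction of the hole already obstruct the passage. Two natural problems are not settled here. One is to determine the exact Nieuwland constant of the regular simplex for $d\geq4$, the only regular polytope in these dimensions whose constant is given neither by~\cite{xy} nor by Theorem~\ref{thm:regular}. The other is to decide whether the argument for the 120-cell extends to the polars of the root polytopes of types $D$ and $E$ beyond the self-dual 24-cell.

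{\small
\begin{thebibliography}{99}

\bibitem{scriba}
C.~J. Scriba.
\newblock Das Problem des Prinzen Ruprecht von der Pfalz.
\newblock {\em Praxis der Mathematik}, 10:241--246, 1968.

\bibitem{jwy}
R.~P. Jerrard, J.~E. Wetzel, and L.~Yuan.
\newblock Platonic passages.
\newblock {\em Mathematics Magazine}, 90:87--98, 2017.

\bibitem{cyz}
Y.~Chai, L.~Yuan, and T.~Zamfirescu.
\newblock Rupert property of Archimedean solids.
\newblock {\em American Mathematical Monthly}, 125:497--504, 2018.

\bibitem{sy23}
J.~Steininger and S.~Yurkevich.
\newblock An algorithmic approach to Rupert's problem.
\newblock {\em Mathematics of Computation}, 92:1905--1929, 2023.

\bibitem{fredriksson}
A.~Fredriksson.
\newblock Optimizing for the Rupert property.
\newblock {\em American Mathematical Monthly}, 131:255--261, 2024.

\bibitem{gg}
R.~Gosain and B.~Grimmer.
\newblock Some new insights from highly optimized polyhedral passages.
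\newblock arXiv:2509.08190, 2025.

\bibitem{sy25}
J.~Steininger and S.~Yurkevich.
\newblock A convex polyhedron without Rupert's property.
\newblock arXiv:2508.18475, 2025.

\bibitem{xy}
Z.~Xiang and R.~Yao.
\newblock Polytope skeletons and Nieuwland constants.
\newblock arXiv:2612.43497.

\bibitem{mt}
H.~Maehara and N.~Tokushige.
\newblock Regular simplices passing through holes.
\newblock {\em Geometriae Dedicata}, 145:19--32, 2010.

\bibitem{hsw}
G.~Huber, K.~P. Shultz, and J.~E. Wetzel.
\newblock The $n$-cube is Rupert.
\newblock {\em American Mathematical Monthly}, 125:505--512, 2018.

\bibitem{tw}
P.~Tonpho and W.~Wichiramala.
\newblock Rupert property of some particular $n$-simplices and $n$-octahedra, 2024.

\bibitem{coxeter}
H.~S.~M. Coxeter.
\newblock {\em Regular Polytopes}.
\newblock Dover, third edition, 1973.

\bibitem{humphreys}
J.~E. Humphreys.
\newblock {\em Reflection Groups and Coxeter Groups}.
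\newblock Cambridge University Press, 1990.

\bibitem{bourbaki}
N.~Bourbaki.
\newblock {\em Lie Groups and Lie Algebras, Chapters 4--6}.
\newblock Springer, 2002.

\bibitem{cm}
P.~Cellini and M.~Marietti.
\newblock Polar root polytopes that are zonotopes.
\newblock arXiv:1502.06377, 2015.

\end{thebibliography}
}
\end{document}
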